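# The Limits of Graph Parameters for Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $n$ item qualities from $k$ Bradley-Terry-Luce comparisons on each edge of a graph. Hendrickx, Olshevsky and Saligrama showed that graph resistance determines the minimax error when $k$ is large, and asked for a non-asymptotic version. We prove that, unless P = NP, there is no such version, even if resistance is replaced by any other efficiently computable function of the graph. For every fixed $k$ and every sufficiently large constant bound on the quality ratios, it is NP-hard to tell whether the minimax squared error is at least $1/100$ or at most $n^{-1/2+\epsilon}$. The exponent is sharp: a truncated form of the average resistance determines the minimax squared error within a factor $O(\sqrt n\log n)$ on every connected graph.

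## 1 Introduction

Surveys, tournaments and crowdsourcing platforms often learn about a set of items by comparing them two at a time. The pairs to be compared form a graph. Before collecting any data, one would like to read off from this graph how accurate the resulting estimates can be.

For the Bradley-Terry-Luce (BTL) model, a long line of work has offered formulas for this purpose, built from degrees, Laplacian eigenvalues and electrical resistances. When each pair is compared many times, resistance gives the right answer. *We ask whether any formula gives the right answer when each pair is compared a fixed number of times.*

The answer is negative. A comparison graph can encode a coloring problem in such a way that the qualities cannot be learned if a coloring exists, and can be learned at a polynomial rate if the instance is far from colorable. We also determine how close an efficiently computable formula can come.

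### 1.1 Formal problem statement

Let $G$ be a connected simple graph on $n\ge2$ nodes. Node $i$ has an unknown weight $w_i>0$, and the skewness $\max_{i,j}w_i/w_j$ is at most $b$. Each edge $(i,j)$ is compared $k$ times, and $i$ wins each comparison with probability $w_i/(w_i+w_j)$. All comparisons are independent.

Only the direction of $w$ is identifiable. Following Hendrickx et al. (2019), we measure error by the sine of the angle between $w$ and its estimate. The minimax risk is
$$
\mathcal R(G)=\inf_{\widehat W}\ \sup_{w}\ E\,\sin^2(\widehat W,w),
$$
where the supremum is over weights of skewness at most $b$. The estimator may use unlimited computation. We regard $k$ and $b$ as constants and $G$ as the input.

### 1.2 Literature review

Negahban et al. (2017) and Shah et al. (2016) bounded the error on general graphs in terms of Laplacian eigenvalues. Our starting point is Hendrickx et al. (2019). They showed that, for large $k$ and up to factors depending on $b$, the squared error is of order $\Omega_{\rm avg}/k$, where $\Omega_{\rm avg}$ is the average resistance between two nodes. How large $k$ must be depends on the graph. Their simulations showed the same scaling at small $k$, and they left the non-asymptotic question open. Hendrickx et al. (2020) found the rate up to a constant factor, again for large $k$.

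Entrywise guarantees on general graphs were given by Li et al. (2022) and Chen (2023), and recently by Han et al. (2026) and Yang and Ma (2026). The last two papers allow $k=1$, but need the algebraic connectivity to grow at least logarithmically. None of these results determines $\mathcal R(G)$ on all graphs at fixed $k$.

For linear measurements with Gaussian noise and a box constraint, a semidefinite program approximates the minimax risk within a logarithmic factor (Juditsky and Nemirovski, 2018). Computational obstacles are known for general polytope constraints; see Javanmard and Zhang (2012). In our problem the log-weights simply range over a cube, up to translation. We know of no earlier hardness result for the minimax risk of the BTL model.

### 1.3 Our approach

We join two large cliques by many copies of a long, layered graph built from a coloring instance. The issue is whether the quality ratio of the two cliques can be learned.

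If the instance is colorable, we use the colors as widely separated quality levels, so that upsets are rare. We then build two priors that have different quality ratios but almost the same distribution of outcomes. This step combines moment matching (Lepski et al., 1999; Wu and Yang, 2019) with cluster counting as in subcritical percolation.

If the instance has no large independent set, then every choice of weights leaves many evenly matched neighbors. Random paths through these pairs carry information from one clique to the other. The use of overlaps between random paths follows Benjamini et al. (1998) and Abbe et al. (2018). We extract the information by conditional likelihood (Andersen, 1970).

For the converse we use the Gaussian benchmark of Juditsky and Nemirovski. Let $B$ be the $n\times|E|$ incidence matrix, $L=BB^T$ the Laplacian, and $J=I-\mathbf 1\mathbf 1^T/n$. Define the *truncated resistance*
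$$
\Phi(G)=\frac1n\min_{A\in\mathbb R^{n\times|E|}}\ \max_{\Sigma\succeq0,\ \Sigma_{ii}\le1}\Big\{\operatorname{tr}\big[(AB^T-J)\Sigma(AB^T-J)^T\big]+\|A\|_F^2\Big\}.\tag{1}
$$
Dualizing the inner maximum gives a semidefinite program, so $\Phi$ can be computed to any fixed relative accuracy in polynomial time. The choice $A=L^\dagger B$ shows that $\Phi\le\operatorname{tr}(L^\dagger)/n\le\Omega_{\rm avg}/2$.

### 1.4 Our contribution

Our main result is the following.

**Theorem 1.** *For every $k\ge1$ and $\epsilon\in(0,1/2)$ there is a $b_0$ such that the following holds for every fixed $b\ge b_0$. Given a comparison graph $G$ on $n$ nodes, it is NP-hard to distinguish between*
$$
\mathcal R(G)\ge\frac1{100}\qquad\text{and}\qquad\mathcal R(G)\le n^{-1/2+\epsilon}.
$$
*This remains true for graphs with $\Omega_{\rm avg}\le n^{-1/2+\epsilon}$.*

Thus, unless P = NP, any upper and lower bounds on $\mathcal R(G)$ that can be evaluated in polynomial time differ by a factor of order at least $n^{1/2-\epsilon}$ on infinitely many graphs. Our second result shows that the exponent $1/2$ cannot be increased.

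**Theorem 2.** *For every $k\ge1$ and $b>1$ there are constants $c,C>0$ such that every comparison graph satisfies*
$$
\frac{c\,\Phi(G)}{\log n}\ \le\ \mathcal R(G)\ \le\ C\min\{1,\ n\Phi(G)^2\}\ \le\ C\sqrt n\,\Phi(G).
$$

### 1.5 Comparison to previous work

Table 1 shows how closely the minimax squared error can be predicted from the graph. Its second row shows that the constraint on $w$ alone does not cause the hardness: it disappears if the binary outcomes are replaced by Gaussian measurements of $\log(w_i/w_j)$.

*Table 1. Gap between upper and lower bounds, for fixed $b$.*

| Setting | Graph quantity | Gap | Source |
|---|---|---|---|
| BTL, $k\to\infty$ | $\Omega_{\rm avg}/k$ | $O(1)$ | Hendrickx et al. (2019, 2020) |
| Gaussian, fixed $k$ | $\Phi$ | $O(\log n)$ | Juditsky and Nemirovski (2018) |
| BTL, fixed $k$ | $\Phi$ | $O(\sqrt n\log n)$ | Theorem 2 |
| BTL, fixed $k$, $b\ge b_0$ | any polynomial-time quantity | $\gtrsim n^{1/2-\epsilon}$ unless P = NP | Theorem 1 |

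By Lemma A.1, both theorems also hold, with different constants, for the mean squared error of the centered log-weights.

### 1.6 Notation

Section 2 proves Theorem 1. Theorem 2 and three auxiliary lemmas are proved in the Supplementary Information.

We write $\theta=\log w$ and $[d]=\{1,\dots,d\}$, and use $\mathrm e$ for the base of the natural logarithm. TV and KL denote total variation distance and Kullback-Leibler divergence. The letters $c,C$ denote positive constants that may depend on $k,b,\epsilon$ but not on the input graph.

## 2 Proof of the hardness result (Theorem 1)

### 2.1 The construction

We reduce from the following theorem of Khot (2001), in the form used by Mastrolilli and Svensson (2011). It is known with $K^{(\log K)/25}$ in place of $K^{12}$.

**Lemma 1.** *For every sufficiently large integer $K$ there is a $\Delta$ such that the following is NP-hard. Given a graph $X$ with $N$ nodes and maximum degree at most $\Delta$, distinguish the case where $X$ is $K$-colorable from the case where every independent set of $X$ has at most $N/K^{12}$ nodes.*

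Put $\tau=\epsilon/3$, fix such a $K\ge300/\tau$, and set
$$
r=3K^2,\quad d=\lceil b^{1/r}\rceil,\quad \ell=\lceil\log_2N\rceil,\quad h=2K\ell,\quad m=d^\ell,\quad M=4^\ell .
$$
We choose $b_0$ so that $d$ is sufficiently large in terms of $k,\tau,K,\Delta$. In particular, $d^{r-1}\le b\le d^r$. The constant in an expression $O(d^j)$ depends only on $k,K,\Delta$. Instances of bounded size can be solved directly, so we also assume that $N$ is sufficiently large in terms of all these constants and $b$.

The *link* $H$ has two terminals $s,t$ and interior $U=V(X)\times[d]^r\times[h]$. The last coordinate of a node is its *layer*. There are two kinds of edges.

- A *horizontal* edge joins $(u,y,a)$ to $(v,y',a)$ if $uv\in E(X)$ and $y,y'$ differ in at most one coordinate.
- *Vertical* edges join $(v,y,a)$ to $(v,y,a+1)$, join $s$ to all of layer $1$, and join $t$ to all of layer $h$.

Our choices give
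$$
|U|=Nd^rh\le M\le m^\tau.\tag{2}
$$

To form $G$, take *hubs* $s_0,\dots,s_M$. Join each $s_{i-1}$ to $s_i$ by $m$ copies of $H$ with disjoint interiors. Finally, add new nodes so that $s_0$ and $s_M$ belong to two disjoint cliques of $m^2$ nodes each.

At most $2m^{1+2\tau}$ nodes lie outside the cliques. Hence $2m^2\le n\le3m^2$, and $G$ can be built in time polynomial in $N$.

The resistance between two clique nodes is at most $4/m^2+M(h+1)/m$. Every other node is within distance $h$ of a hub, so all resistances are at most $2h+1$. It follows that
$$
\Omega_{\rm avg}\le Chm^{-1+2\tau}\le n^{-1/2+\epsilon}.
$$

### 2.2 Colorable instances hide the weights

We first need a signed measure of small mass with prescribed moments. For a finitely supported signed measure $\kappa$ on $(0,\infty)$, write $\kappa[j]=\sum_z\kappa(z)z^j$. The next lemma is proved in Section C.

**Lemma 2.** *Let $D\ge1$ be an integer and $\Lambda\ge12D^2$. There is a finitely supported signed measure $\kappa$ on $[1/\Lambda,\Lambda]$ such that $\sum_z|\kappa(z)|\le16D^2/\Lambda$ and $\kappa[j]=\mathbf 1\{j\ne0\}$ for all integers $|j|\le D$.*

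We use it to hide a small change in the ratio of the terminal weights of a link.

**Lemma 3.** *Suppose $X$ is $K$-colorable. For each $\eta\in\{0,1/M\}$ there is a prior on the weights of $H$ with $w_s=1$, $w_t=\mathrm e^\eta$ and all interior weights in $[\mathrm e/b,1]$, such that the resulting laws $P_\eta$ of the outcomes satisfy*
$$
\mathrm{TV}(P_0,P_{1/M})\le4(8d)^{-\ell}.
$$

*Proof.* We construct two signed priors that give exactly the same law, and then show that both are positive outside a negligible set.

*Step 1: levels and upsets.* Let $\chi$ be a proper $K$-coloring of $X$. Give $(v,y,a)$ the level in $[K]$ that is congruent to $\chi(v)+a$ modulo $K$. Give both terminals level $K+1$. Adjacent nodes then have different levels.

An interior node takes part in at most $D=k(\Delta rd+2)=O(d)$ comparisons. Put $\Lambda=d^{K+4}$ and $g=d^{2K+10}$. We use weights
$$
w_v=g^{\,\mathrm{level}(v)-K-1}z_v,\qquad z_s=1,\quad z_t=\mathrm e^\eta,\quad z_v\in[1/\Lambda,\Lambda]\ \text{ for }v\in U.
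$$
The interior weights lie in $[\mathrm e/b,1]$, because $\mathrm e\Lambda g^K\le g^{K+1}\le d^{r-1}\le b$.

Orient each edge $e=(i,j)$ from its lower to its higher level. Let $x_e$ be the number of *upsets* on $e$, that is, of wins by $i$. These counts are sufficient statistics. Regard $x$ as a flow, and let $D_v$ be the outflow minus the inflow at $v$. Then $|D_v|\le D$ on $U$, and
$$
P(x\mid z)=\frac{\Gamma(x)}{Z_\eta(z)}\,\mathrm e^{\eta D_t}\prod_{v\in U}z_v^{D_v},\qquad Z_\eta(z)=\prod_{(i,j)}\Big(1+\frac{w_i}{w_j}\Big)^k,\tag{3}
$$
where $\Gamma(x)$ depends on neither $z$ nor $\eta$. Changing one interior $z_v$ changes $Z_\eta$ by a factor of at most $\exp(D\Lambda^2/g)\le2$.

*Step 2: the signed priors.* Take $\kappa$ from Lemma 2, and put $\delta=40D^2/\Lambda=O(d^{-K-2})$. Choose a finite set $\mathcal A\subset[1/\Lambda,\Lambda]$ that contains the support of $\kappa$ and has at least $2D+1$ points. Choose a strictly positive measure $\mu$ on $\mathcal A$ with $\mu\ge2|\kappa|$ and total mass at most $\delta$.

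The matrix $(z^j)_{|j|\le D,\,z\in\mathcal A}$ has full row rank. Hence there is a signed measure $\mu_\eta$ on $\mathcal A$ with
$$
\mu_\eta[j]=\mathrm e^{\eta j}\mu[j]\quad(|j|\le D),\qquad|\mu_\eta-\mu|\le C_0\eta\,\mu,\tag{4}
$$
where $C_0$ does not depend on $N$.

Call two interior nodes *close* if a path of at most $K$ edges inside $U$ joins them. Each node is close to at most $D_1=O(d^K)$ others. The *clusters* of a set $S\subseteq U$ are its connected components under closeness. Call $S$ *fragmented* if each of its clusters has at most $\ell$ nodes. Let $S^t$ be the union of the clusters of $S$ that meet the last $K$ layers.

A *configuration* $(T,z)$ consists of a set $T\subseteq U$ and values $z_v\in\mathcal A$ for $v\in T$. We put $z_v=1$ on $U\setminus T$. Define
$$
\Pi_\eta(T,z)=\sum_{\substack{S\subseteq T\\ S\text{ fragmented}}}\ \prod_{v\in S^t}\mu_\eta(z_v)\prod_{v\in S\setminus S^t}\mu(z_v)\prod_{v\in T\setminus S}\big(-\kappa(z_v)\big).
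$$
The signed prior is $\pi_\eta(T,z)=Z_\eta(z)\Pi_\eta(T,z)$.

*Step 3: the two signed laws agree.* Use Eqs. (3) and (4), and sum over $(T,z)$ for fixed $S$. Each interior node outside $S$ contributes $1-\kappa[D_v]=\mathbf 1\{D_v=0\}$. Therefore
$$
\sum_{(T,z)}\pi_\eta(T,z)P(x\mid z)=\Gamma(x)\sum_{S\text{ fragmented}}\mathrm e^{\eta(D_t+\sum_{v\in S^t}D_v)}\prod_{v\in S}\mu[D_v]\prod_{v\in U\setminus S}\mathbf 1\{D_v=0\}.\tag{5}
$$

We claim that the exponent vanishes in every nonzero term. Decompose the acyclic flow $x$ into unit paths, each running from a node with $D_v>0$ to a node with $D_v<0$. Levels increase along a path, so it has at most $K$ edges and only its last node can be a terminal. Both of its ends lie in $S\cup\{s,t\}$. There are three cases.

- If both ends are in $S$, they are close, so they lie in the same cluster.
- If the path ends at $t$, it starts in the last $K$ layers, and hence in $S^t$.
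- If the path ends at $s$, it starts in the first $K$ layers. Since $S$ is fragmented, $S^t$ lies in the last $K\ell=h/2$ layers. So the path does not start in $S^t$.

No path has exactly one end in $S^t\cup\{t\}$. Thus $D_t+\sum_{v\in S^t}D_v=0$, and Eq. (5) does not depend on $\eta$.

*Step 4: positivity.* Every cluster of a subset of $T$ lies inside one cluster of $T$. Hence
$$
\Pi_\eta(T,z)=\prod_{Q\text{ cluster of }T}\Pi_\eta(Q,z_Q).\tag{6}
$$
Let $|Q|\le\ell$, so that all subsets of $Q$ are fragmented. Consider the ratio $\Pi_\eta(Q,z_Q)/\prod_{v\in Q}\mu(z_v)$. At $\eta=0$ it equals
$$
\prod_{v\in Q}\Big(1-\frac{\kappa(z_v)}{\mu(z_v)}\Big)\ge2^{-\ell}.
$$
By Eq. (4), passing to $\eta=4^{-\ell}$ changes the ratio by at most
$$
\big((1+C_04^{-\ell})^\ell-1\big)(3/2)^\ell\le2C_0\ell\,(3/8)^\ell<2^{-\ell}.
$$
So $\pi_\eta(T,z)>0$ whenever $T$ is fragmented. Let $\alpha_\eta$ be the total mass of these configurations. Our prior is the restriction of $\pi_\eta/\alpha_\eta$ to them.

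*Step 5: the discarded mass.* Since $|\mu_\eta|\le2\mu$ and $|\kappa|\le\mu/2$, every $Q$ satisfies $\sum_{z_Q}|\Pi_\eta(Q,z_Q)|\le(3\delta)^{|Q|}$. In a graph of maximum degree $D_1$, at most $(\mathrm eD_1)^j$ connected sets of size $j$ contain a given node. Also $6\mathrm e\delta D_1=O(d^{-2})\le1/(32d)$. Summing over sets that are connected under closeness, and using Eq. (2), we get
$$
\beta:=\sum_{Q\text{ connected},\ |Q|>\ell}(6\delta)^{|Q|}\le|U|\sum_{j>\ell}(32d)^{-j}\le(8d)^{-\ell}.
$$

Each discarded configuration arises from a unique fragmented one by adding a nonempty collection of clusters of size greater than $\ell$. Adding a cluster $Q$ multiplies $Z_\eta$ by at most $2^{|Q|}$. By Eq. (6), the total absolute mass discarded is at most
$$
\alpha_\eta\Big(\prod_{Q\text{ connected},\ |Q|>\ell}\big(1+(6\delta)^{|Q|}\big)-1\Big)\le\alpha_\eta(\mathrm e^\beta-1)\le2\beta\alpha_\eta .
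$$

With $\eta=1/M$, Step 3 now gives $\|\alpha_\eta P_\eta-\alpha_0P_0\|_1\le2\beta(\alpha_0+\alpha_\eta)$. The same bound follows for $|\alpha_\eta-\alpha_0|$. Hence
$$
\max(\alpha_0,\alpha_\eta)\,\|P_\eta-P_0\|_1\le4\beta(\alpha_0+\alpha_\eta),
$$
and $\mathrm{TV}(P_0,P_\eta)\le4\beta$. ∎

The hidden changes add up along the chain of hubs.

**Corollary 1.** *If $X$ is $K$-colorable, then $\mathcal R(G)\ge1/100$.*

*Proof.* For $\eta\in\{0,1/M\}$, give hub $s_i$ weight $\mathrm e^{i\eta}$, and give each clique node the weight of its hub. Draw the interiors of the links independently from the prior of Lemma 3, scaled by $\mathrm e^{(i-1)\eta}$ for links between $s_{i-1}$ and $s_i$. All weights lie in $[\mathrm e/b,\mathrm e]$.

Comparisons inside the cliques are fair coin tosses under both priors. So the two laws of the data are at total variation distance at most $mM\cdot4(8d)^{-\ell}=4\cdot2^{-\ell}\le1/2$.

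The nodes outside the cliques form a vanishing fraction of all nodes. Hence the angle between any two weight vectors, one from each prior, tends uniformly to $\arctan(\mathrm e)-\pi/4>0.42$ as $N\to\infty$. No estimate can be within angle $0.21$ of both supports. Le Cam's two-point bound gives $\mathcal R(G)\ge\frac14\sin^2(0.21)>1/100$. ∎

### 2.3 Instances without large independent sets reveal the weights

Consider any graph with terminals $s,t$ and interior $U$, and let $Y_v$ be the number of wins of $v$ in this graph. The probability of a sequence of outcomes is proportional to $\prod_vw_v^{Y_v}$, and $\sum_vY_v$ is fixed. Therefore
$$
P(Y_t=j\mid Y_U)\ \propto\ \mathcal N(Y_U,j)\,\mathrm e^{j(\theta_t-\theta_s)},\tag{7}
$$
where $\mathcal N(Y_U,j)$ counts the sequences with these scores. This law does not involve the interior weights. Its average Fisher information about $\theta_t-\theta_s$ is
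$$
\mathcal I=E\operatorname{Var}(Y_t\mid Y_U).
$$
We next bound $\mathcal I$ from below for the link. The paths in the proof depend on $w$, but they are used only in the analysis.

**Lemma 4.** *Suppose every independent set of $X$ has at most $N/K^{12}$ nodes. Then $H$ has $\mathcal I\ge m^{-\tau}$ for all weights of skewness at most $b$.*

*Proof.* *Step 1: evenly matched neighbors.* Put $q=K^6$, and divide the range of $\theta$ into $q$ bins of length at most $(\log b)/q$. Call $(u,y,a)$ *lonely* if no node $(v,y,a)$ with $uv\in E(X)$ lies in the same bin.

For fixed $(y,a)$, the lonely nodes in one bin form an independent set of $X$. So at most $qN/K^{12}=N/q$ of the nodes $(u,y,a)$ are lonely. By averaging, we can fix a $u$ such that $(u,y,a)$ is lonely for at most a fraction $1/q$ of the pairs $(y,a)$. In particular, $u$ has a neighbor in $X$. Give each $(u,y,a)$ a *partner* $(v,y,a)$ with $uv\in E(X)$, in the same bin whenever possible.

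*Step 2: random paths.* Consider sequences $\omega=(y_0,\dots,y_{rh})$ in $[d]^r$ in which step $i=(a-1)r+j$, for $a\in[h]$ and $j\in[r]$, may change only coordinate $j$. Each such sequence defines a path $\gamma(\omega)$ from $s$ to $t$, as follows.

The path starts with the edge from $s$ to $(u,y_0,1)$. At step $i$, if $y_i\ne y_{i-1}$, it moves from $(u,y_{i-1},a)$ to that node's partner and then to $(u,y_i,a)$. Otherwise it stays put. After the $r$ steps of a layer, it takes the vertical edge to the next layer, or to $t$. The path is simple, because each coordinate changes at most once in a layer.

We use two laws for $\omega$, both with $y_0$ uniform. Under $\bar\nu$, each step resamples its coordinate uniformly. Under $\nu$, it resamples uniformly among the values that keep $(u,y_i,a)$ in the bin of $(u,y_{i-1},a)$.

Every $y_i$ is uniform under $\nu$. Given the other $r-1$ coordinates, a step therefore contributes to $\mathrm{KL}(\nu\|\bar\nu)$ the entropy of a partition of $[d]$ into at most $q$ parts. Hence
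$$
\mathrm{KL}(\nu\|\bar\nu)\le rh\log q.\tag{8}
$$

For an edge $e=(i,j)$, let $p_e$ be the smaller of its two winning probabilities, so that $1/p_e\le2\mathrm e^{|\theta_i-\theta_j|}\le2b$. Under $\nu$, a step stays within one bin unless it starts at a lonely node. The expected number of steps that start at a lonely node is at most $rh/q$. Thus
$$
E_\nu\sum_{e\in\gamma(\omega)\text{ horizontal}}\log\frac1{p_e}\le2rh\Big(\log2+\frac{2\log b}q\Big).\tag{9}
$$

*Step 3: planting a path.* Let $P$ be the true law of the outcomes. Let $\mathcal E_\omega$ be the event that, on every edge of $\gamma(\omega)$, the first comparison is won by the endpoint that comes earlier on the path. Put $f_\omega=\mathbf 1_{\mathcal E_\omega}/P(\mathcal E_\omega)$. By independence,
$$
E_P[f_\omega f_{\omega'}]\le\prod_{e\in\gamma(\omega)\cap\gamma(\omega')}\frac1{p_e}.
$$
The $h+1$ vertical edges of a path are determined by $y_0,y_r,\dots,y_{hr}$, which are independent and uniform under $\bar\nu$. Since $1+2b/d^r\le3$, every $\omega$ satisfies
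$$
E_{\omega'\sim\bar\nu}E_P[f_\omega f_{\omega'}]\le3^{h+1}\prod_{e\in\gamma(\omega)\text{ horizontal}}\frac1{p_e}.\tag{10}
$$

Let $P^+$ and $\bar P$ have densities $E_\nu f_\omega$ and $\bar f=E_{\bar\nu}f_\omega$ with respect to $P$. Data processing and Jensen's inequality give
$$
\mathrm{KL}(P^+\|P)=\mathrm{KL}(P^+\|\bar P)+E_{P^+}\log\bar f\le\mathrm{KL}(\nu\|\bar\nu)+E_{\omega\sim\nu}\log E_P[f_\omega\bar f].
$$
By Eqs. (8)–(10), this is at most
$$
\Xi:=rh\log(4q)+\frac{4rh\log b}{q}+(h+1)\log3\le\ell\Big(\frac{72\log d}K+C_K\Big),
$$
where $C_K$ depends only on $K$. Define $P^-$ in the same way, with the later endpoint winning on each edge. The same argument gives $\mathrm{KL}(P^-\|P)\le\Xi$.

*Step 4: reversing the path.* We can couple $P^+$ and $P^-$ by drawing $\omega$ from $\nu$, drawing outcomes from $P$, and overwriting the first comparisons along $\gamma(\omega)$ in one direction or the other. Each interior node of the path wins exactly one overwritten comparison in both cases. So $Y_U$ is the same in both, while $Y_t$ is larger by one under $P^-$.

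Let $p$ and $p^+$ be the mass functions of $(Y_U,Y_t)$ under $P$ and $P^+$. By data processing,
$$
\sum_{\sigma,j}p^+(\sigma,j)\log\frac{p^+(\sigma,j)}{p(\sigma,j+i)}\le\Xi\qquad\text{for }i=0,1.
$$
Averaging these two bounds and applying Jensen's inequality yields
$$
\sum_{\sigma,j}\sqrt{p(\sigma,j)\,p(\sigma,j+1)}\ge\mathrm e^{-\Xi}.
$$

On the other hand, for any integer random variable $Y$, Cauchy-Schwarz gives
$$
\sum_j\sqrt{P(Y=j)P(Y=j+1)}\le2\sqrt{P(Y\text{ even})P(Y\text{ odd})}\le2\sqrt{\operatorname{Var}Y}.
$$
Applying this conditionally on $Y_U$ and averaging, we obtain $\mathrm e^{-\Xi}\le2\sqrt{\mathcal I}$. Since $144/K<\tau/2$ and $d$ is large, $\mathcal I\ge\frac14\mathrm e^{-2\Xi}\ge d^{-\tau\ell}=m^{-\tau}$. ∎

The next lemma turns this information into an estimator. Its proof is a routine analysis of the conditional likelihood, and is given in Section C.

**Lemma 5.** *Let $b\ge\mathrm e$. Suppose $s$ and $t$ are the terminals of $m$ edge-disjoint subgraphs. Suppose that in each of them $t$ takes part in at most $k'$ comparisons, and $\mathcal I\ge\mathcal I_0$ for all weights of skewness at most $b$. Then some estimator of $\theta_t-\theta_s$ has mean squared error at most $Ck'^2/(m\mathcal I_0)$ for all such weights.*

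**Corollary 2.** *If every independent set of $X$ has at most $N/K^{12}$ nodes, then $\mathcal R(G)\le n^{-1/2+\epsilon}$.*

*Proof.* Normalize so that $\theta_{s_0}=0$. Apply Lemmas 4 and 5 with $k'=k|U|\le km^\tau$. Each difference $\theta_{s_i}-\theta_{s_{i-1}}$ can be estimated with mean squared error at most $Cm^{-1+3\tau}$. Adding the $M\le m^\tau$ estimates gives $\theta_{s_M}$ with mean squared error at most $Cm^{-1+5\tau}$.

Every other clique node is joined to its hub by $m$ edge-disjoint paths of length two. On such a path every sequence of outcomes has probability at least $(2b)^{-2k}$, and there are two sequences with the same $Y_U$ and different $Y_t$. So $\mathcal I\ge c$, and Lemma 5 estimates the difference between the node and its hub with mean squared error at most $C/m$.

Clip the resulting estimates of the log-weights to $[-\log b,\log b]$. Use the estimate $0$ for the nodes outside the cliques, which form a fraction at most $m^{-1+2\tau}$ of all nodes. By Lemma A.1,
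$$
\mathcal R(G)\le Cm^{-1+5\tau}\le Cn^{-1/2+5\epsilon/6}\le n^{-1/2+\epsilon}.\qquad∎
$$

Theorem 1 follows from Lemma 1, Corollaries 1 and 2, and the resistance bound of Section 2.1.

## 3 Conclusion

The description of the minimax error by graph resistance has no efficiently computable counterpart at fixed $k$, unless P = NP. For large constant skewness, such a description must lose a factor of nearly $\sqrt n$ in the squared error, and the truncated resistance loses at most $O(\sqrt n\log n)$.

Two questions remain. First, our reduction needs $b$ to be large in terms of $k$ and $\epsilon$. We do not know whether the hardness persists for every $b>1$. Second, Theorem 1 concerns evaluating the risk. It leaves open whether an efficient estimator can attain that risk on every graph.

## A Supplementary Information: the sine error and the log-weights

**Lemma A.1.** *For $\theta,\theta'\in[-\log b,\log b]^n$ with corresponding weights $w,w'$,*
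$$
\frac cn\|J(\theta-\theta')\|^2\le\sin^2(w,w')\le\frac Cn\|J(\theta-\theta')\|^2.
$$

*Proof.* Put $u=\theta-\theta'$. Lagrange's identity gives
$$
\sin^2(w,w')=\frac{\sum_{i<j}(w_i'w_j')^2(\mathrm e^{u_i}-\mathrm e^{u_j})^2}{\|w\|^2\|w'\|^2}.
$$
Up to factors depending on $b$, this equals $n^{-2}\sum_{i<j}(u_i-u_j)^2=\|Ju\|^2/n$. ∎

## B Supplementary Information: proof of Theorem 2

Write $V=n\Phi(G)$. Let $\psi(\Sigma)$ be the minimum over $A$ of the expression in braces in Eq. (1). By the minimax theorem, $V$ is the maximum of $\psi$ over the feasible $\Sigma$. The function $\psi$ is monotone, and completing the square gives
$$
\psi(\Sigma)=\operatorname{tr}\big[J(\Sigma^{-1}+L)^{-1}J\big]\qquad\text{for }\Sigma\succ0.
$$
Let $\lambda_2,\dots,\lambda_n\le n$ be the nonzero eigenvalues of $L$. Taking $\Sigma=I$ shows that
$$
V\ge\sum_{i\ge2}\frac1{1+\lambda_i}\ge\frac13.\tag{11}
$$

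**The lower bound.** Let $\Theta=[-\frac12\log b,\frac12\log b]^n$. Given an estimator $\widehat W$, let $\hat\theta\in\Theta$ minimize $|\sin(\widehat W,\exp\hat\theta)|$. The absolute sine is a metric on lines, so Lemma A.1 gives
$$
\|J(\hat\theta-\theta)\|^2\le Cn\sin^2(\widehat W,w)\qquad\text{for }\theta\in\Theta.\tag{12}
$$

We use the van Trees inequality (Gill and Levit, 1995). For a prior $N(0,\Sigma_0)$ and a model whose Fisher information is everywhere at most $\mathcal F$, it gives
$$
E(\hat\theta-\theta)(\hat\theta-\theta)^T\succeq(\Sigma_0^{-1}+\mathcal F)^{-1}.
$$
In the BTL model we may take $\mathcal F=kL/4$ on all of $\mathbb R^n$.

Let $\Sigma_*$ maximize $\psi$, and take $\Sigma_0=\sigma^2(\Sigma_*+I)$. Here $\sigma^2=c_1/\log n$, with $c_1$ small enough that $\sigma^2\le1/k$. Then
$$
E\|J(\hat\theta-\theta)\|^2\ge\sigma^2\psi(\Sigma_*+I)\ge\sigma^2V.
$$

The event $\theta\notin\Theta$ has probability at most $2n\exp(-(\log b)^2/(16\sigma^2))$. By Cauchy-Schwarz, its contribution to the left side is at most $Cn$ times the square root of this probability. For small $c_1$, that is at most $\sigma^2/6\le\sigma^2V/2$. Eq. (12) now gives $\mathcal R(G)\ge cV/(n\log n)$.

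**The upper bound.** We first compute a pilot estimate from a strongly convex modification of the likelihood, and expand it around its linearization. A similar device appears in Han et al. (2026).

Normalize so that $J\theta=\theta$. Let $f$ be the logistic function on $[-\log b,\log b]$, extended by its tangent lines outside this interval. Then $1/(4b)\le f'\le1/4$, and $f'$ is $1$-Lipschitz. Let $F$ be the vector of empirical winning frequencies, oriented as in $B$. The pilot $\tilde\theta\perp\mathbf 1$ is the solution of
$$
Bf(B^T\tilde\theta)=BF.
$$
It exists and is unique, because this is the stationarity condition of a strongly convex function on $\mathbf 1^\perp$.

The vector $\zeta=F-f(B^T\theta)$ has independent centered entries in $[-1,1]$. Put
$$
L_\theta=B\operatorname{diag}\big(f'(B^T\theta)\big)B^T,\qquad\xi=L_\theta^\dagger B\zeta,\qquad u=\tilde\theta-\theta-\xi.
$$
Then $B^T\xi=Q\zeta$ with $Q=B^TL_\theta^\dagger B$. Let $\Pi=B^TL^\dagger B$, which is an orthogonal projection. We have $0\preceq Q\preceq4b\Pi$, and hence $Q^2\preceq4bQ\preceq16b^2\Pi$.

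Taylor expansion gives $Bf(B^T(\theta+\xi))=BF+B\rho$ with $|\rho_e|\le(Q\zeta)_e^2$. Subtract this from the equation for $\tilde\theta$, and take the inner product with $u$. Since $f'\ge1/(4b)$, we get $\|B^Tu\|\le4b\|\rho\|$. Also $E(Q\zeta)_e^4\le3\big((Q^2)_{ee}\big)^2$. Therefore
$$
E\|B^Tu\|^2\le C\sum_e\Pi_{ee}^2.\tag{13}
$$

To bound this sum, write $L^\dagger=S_1+S_2$, where $S_1$ is the part belonging to the eigenvalues $\lambda_i\le1$. Let $B_e$ be the column of $B$ for edge $e$. The matrix $B^TS_1B$ is a projection, so
$$
\sum_e(B_e^TS_1B_e)^2\le\operatorname{tr}(B^TS_1B)=\#\{i\ge2:\lambda_i\le1\}.
$$
Since $\|B_e\|^2=2$, we also have
$$
\sum_e(B_e^TS_2B_e)^2\le2\sum_e\|S_2B_e\|^2=2\sum_{\lambda_i>1}\frac1{\lambda_i}.
$$
Together with Eq. (11), these bounds give $\sum_e\Pi_{ee}^2\le8V$.

Finally, let $A$ be optimal in Eq. (1), and put $\hat\theta=AB^T\tilde\theta$. Then
$$
\hat\theta-\theta=(AB^T-J)\theta+AQ\zeta+AB^Tu.
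$$
The first term has squared norm at most $(\log b)^2V$, because $\theta\theta^T/(\log b)^2$ is feasible in Eq. (1). Since $\|A\|_F^2\le V$, the second has expected squared norm at most $16b^2V$. By Eq. (13), the third has expected squared norm at most $CV^2$. As $V\ge1/3$, the total is at most $CV^2$.

Clipping $\hat\theta$ to $[-\log b,\log b]^n$ and applying Lemma A.1 gives $\mathcal R(G)\le CV^2/n=Cn\Phi^2$. The proof is completed by noting that $\mathcal R(G)\le1$ and $\min\{1,n\Phi^2\}\le\sqrt n\,\Phi$. ∎

## C Supplementary Information: proofs of Lemmas 2 and 5

*Proof of Lemma 2.* Let $f(z)=f_0+f_+(z)+f_-(1/z)$, where $f_\pm$ are real polynomials of degree at most $D$ that vanish at $0$. Suppose $|f|\le1$ on $[1/\Lambda,\Lambda]$.

Let $a$ be the larger of the maxima of $|f_+|$ and $|f_-|$ on $[0,\Lambda]$, and put $\rho=2D^2/\Lambda\le1/6$. Markov's inequality for polynomials gives $|f_\pm'|\le\rho a$ on $[0,\Lambda]$. Hence $|f_\pm|\le\rho a$ on $[0,1]$.

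Evaluating $f$ at $1$ gives $|f_0|\le1+2\rho a$. It follows that $|f_\pm|\le2+3\rho a$ on $[1,\Lambda]$. So $a\le2+3\rho a$, which implies $a\le4$. We conclude that
$$
|f(1)-f_0|\le8\rho=16D^2/\Lambda.
$$

These functions $f$ form a finite-dimensional space under the supremum norm. The unit ball of its dual is the convex hull of the point evaluations and their negatives. So the functional $f\mapsto f(1)-f_0$ is represented by a finitely supported $\kappa$ of absolute mass at most $16D^2/\Lambda$. Taking $f(z)=z^j$ gives the required moments. ∎

*Proof of Lemma 5.* Let $\varphi=\theta_t-\theta_s$. Let $\hat\varphi$ maximize the product of the $m$ conditional likelihoods (7) over $[-\log b,\log b]$. Let $\Psi$ be the derivative of the logarithm of this product.

Then $-\Psi'(\varphi')$ is the sum of the $m$ conditional variances of $Y_t$ at parameter $\varphi'$. Put $\mathcal V=-\Psi'(\varphi)$. Given the interior scores of all the subgraphs, $\Psi(\varphi)$ has mean zero and variance $\mathcal V$.

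If $|\varphi'-\varphi|\le1/k'$, each conditional mass function at $\varphi'$ is at least $1/\mathrm e$ times the one at $\varphi$. Hence $-\Psi'(\varphi')\ge\mathcal V/\mathrm e$ on this interval. When $\mathcal V>0$, concavity of the log-likelihood gives
$$
\min\{|\hat\varphi-\varphi|,\,1/k'\}\le\mathrm e\,|\Psi(\varphi)|/\mathcal V.
$$
Since $|\hat\varphi-\varphi|\le2\log b$ always holds, the conditional mean squared error is at most $Ck'^2/\mathcal V$.

Finally, $\mathcal V$ is a sum of independent variables in $[0,k'^2]$, and $E\mathcal V\ge m\mathcal I_0$. Chebyshev's inequality gives $P(\mathcal V<m\mathcal I_0/2)\le4k'^2/(m\mathcal I_0)$. On this event we bound the squared error by $(2\log b)^2$, and on its complement we use the conditional bound. ∎
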